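\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\calF{\mathcal{F}}
\newcommand\calG{\mathcal{G}}
\newcommand\calH{\mathcal{H}}
\newcommand\calT{\mathcal{T}}
\newcommand\calV{\mathcal{V}}
\newcommand\calW{\mathcal{W}}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\KL{\mathrm{KL}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Minimax estimation for RCBAR processes]
{Minimax estimation of the inheritance law of random coefficient bifurcating autoregressive processes}
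\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{bifurcating autoregressive process; random coefficient; deconvolution; minimax rate; branching random walk; Kesten index}
\subjclass[2020]{Primary 62G07; Secondary 62M05, 60J80}

\begin{abstract}
We estimate the density of the random coefficients of a bifurcating autoregressive process from a single tree, with no stability assumption and without knowing the law of the noise. Suppose that this density has Sobolev smoothness $s$ and moments of all orders, that a coefficient can exceed one in modulus, and that the noise is non degenerate with a moment of order $s$. We construct an adaptive estimator whose risk decays as a power of the number of cells. The exponent is given by a variational formula, which has three regimes. For Gaussian or sufficiently smooth noise, the rate is locally minimax up to a constant. For Gaussian noise and coefficients bounded by one, no polynomial rate is possible. In the stable case, under similar regularity conditions, we also find the optimal rates for the density of the noise and for the coefficient density of the classical random coefficient autoregression.
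\end{abstract}

\maketitle

\section{Introduction}

Random coefficient bifurcating autoregressive (RCBAR) processes describe a trait which is transmitted along a cell lineage. They combine the bifurcating autoregression of Cowan and Staudte \cite{CS} with the random coefficient autoregression (RCAR) of Nicholls and Quinn \cite{NQ}. Cell $k$ has daughters $2k$ and $2k+1$, whose traits are
\begin{equation}\label{model}
\begin{cases}
X_{2k}&=a_kX_k+\veps_{2k},\\
X_{2k+1}&=b_kX_k+\veps_{2k+1}.
\end{cases}
\end{equation}
The pair $(a_k,b_k)$ is the inherited effect and the pair $(\veps_{2k},\veps_{2k+1})$ is the environmental effect. Neither is observed.

The model was designed to tell these two effects apart. Blandin \cite{Bl} estimated their means, variances and covariances by weighted least squares. Bercu and Blandin \cite{BB} and de Saporta et al.~\cite{SGM} did so by ordinary least squares, and Bui and Huggins \cite{BH} had earlier studied a Gaussian version. Two moments cannot show, for instance, whether inheritance is bimodal, or how often a daughter amplifies the trait of her mother. We therefore ask how accurately a single tree determines the whole density $f$ of $(a_k,b_k)$.

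This is a deconvolution problem with an unknown error law. Even with a known Gaussian error, ordinary deconvolution has only logarithmic rates \cite{CH,Fan}. We show that the tree does much better as soon as a coefficient can exceed one in modulus. The process then produces very large cells, and the environment barely affects their daughters. Put $m(\lambda)=\E|a_1|^\lambda+\E|b_1|^\lambda$. Assume that $f$ has Sobolev smoothness $s$, has moments of all orders, and is bounded below on some square. For Gaussian noise, known or not, we prove that the local minimax quadratic risk after $n$ generations is $e^{-2s\gamma n}$, up to a power of $n$ which we determine, where
\[
\gamma=\inf_{\lambda\ge0}\frac{\log\max(2,m(\lambda))}{2s+2+\lambda}.
\]
The upper bound holds for every non degenerate noise with a moment of order $s$. The estimator is given neither $s$, nor $m$, nor the law of the noise, but only an upper bound on $s$.

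The formula contains three regimes. If the process explodes fast enough, the rate is the same as if the coefficients were observed. If the process is stable and reaches its stationary tail quickly, the rate is fixed by the index of that tail. Otherwise it is fixed by the large deviations of a branching random walk, and it is slower than the stationary law would suggest. Thus the difficulty of the problem depends on the very density being estimated.

The closest earlier result known to us is due to Athreya et al.~\cite{ASS}. For a single RCAR trajectory, they identify the laws of the two effects and estimate their characteristic functions consistently. We know of no minimax rate for these laws, on a tree or on a line. In regression with independent observations, the distribution of random coefficients has been studied since Beran and Hall \cite{BeH}. Holzmann and Meister \cite{HM} showed that the tail of the regressor governs the optimal rate for the joint density of slope and intercept, and Gaillac and Gautier \cite{GG} treated regressors of limited variation. Delaigle and Meister \cite{DM} studied deconvolution with known heteroscedastic errors. In these works the design is given, whereas here it is generated by the unknown law. Nonparametric results for bifurcating Markov chains \cite{BHO,BO} concern invariant densities, transition densities and autoregression functions under ergodicity.

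Several of our tools are classical. Extrapolation to a zero noise level is the principle of the SIMEX method \cite{CoS}, and we choose the bandwidth by Lepski's method \cite{Lep}. Our count of large cells is a truncated second moment argument. The orders of magnitude it gives are those suggested by Kesten \cite{Kes} and Goldie \cite{Gol} for stationary tails, by Biggins \cite{Big} for branching random walks, and by Buraczewski et al.~\cite{BCDZ} for large deviations of perpetuities.

Section 2 sets out the model and the hypotheses, and Section 3 constructs the estimators. Section 4 introduces the branching random walk. The results are stated in Section 5 and proved in Sections 6 to 12. Section 13 works out an example.

\section{Random coefficient bifurcating autoregressive processes}

Write $\xi_k=(a_k,b_k)$, $e_k=(\veps_{2k},\veps_{2k+1})$ and $\chi_k=(X_{2k},X_{2k+1})$, so that \eqref{model} reads
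\[
\chi_k=X_k\xi_k+e_k.
\]
The $\xi_k$ are i.i.d.\ with density $f$, the $e_k$ are i.i.d.\ with law $G$, and the two sequences are independent. Sisters may be dependent. The initial value $X_1=x$ is deterministic. Let $\G_n=\{2^n,\dots,2^{n+1}-1\}$, $\T_n=\G_0\cup\dots\cup\G_n$ and $\calF_n=\sigma(X_k,k\in\T_n)$. We observe $(X_k,k\in\T_n)$.

As in Guyon \cite{Guy}, we follow a uniformly chosen lineage. Its traits satisfy
\begin{equation}\label{lineage}
Y_0=x,\qquad Y_j=A_jY_{j-1}+B_j,
\end{equation}
where the $(A_j,B_j)$ are i.i.d., distributed as $(a_1,\veps_2)$ or $(b_1,\veps_3)$ with probability $1/2$ each. The expected number of cells of $\G_j$ whose lineage has a given property is $2^j$ times the probability that $(A_i,B_i)_{i\le j}$ has it.

For a function $\varphi$ on $\R^d$ with Fourier transform $\varphi^*$, let $\|\varphi\|$ be its $L^2$ norm and
\[
\|\varphi\|_s^2=(2\pi)^{-d}\int(1+|t|^2)^s|\varphi^*(t)|^2\,dt.
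\]
Fix $s>0$ and $L>1$. Since the rate depends on $f$, we work near a reference density $f_0$, on which we make the following hypotheses.

\begin{itemize}
\item[\textbf{(H.1)}] The density $f_0$ has moments of all orders, it is bounded away from zero on some open cube, and $\|f_0\|_s<L$.
\item[\textbf{(H.2)}] Under $f_0$, we have $\PP(|A_1|>1)>0$.
\end{itemize}

\noindent The neighborhood of $f_0$ is
\[
\calV_n=\bigl\{f\text{ density}:\ \|f\|_s\le L,\ |f-f_0|\le f_0/n\bigr\}.
\]
Its radius is of order $1/\log|\T_n|$, which is far larger than the errors we shall obtain. Let $\calG$ be the class of noise laws such that
\[
\E|e_1|^s\le L\qquad\text{and}\qquad\sup_{y\in\R}\PP(|\veps_2-y|\le1/L)\le1-1/L.
\]
Any law with a moment of order $s$ and a non constant first coordinate belongs to $\calG$ when $L$ is large enough.

The lower bounds need one more notion. Let $q\ge1$ be an integer. A law on $\R^d$ is \emph{regular of order $q$} if it has a moment of order $2q$ and a density $\rho$ whose weak derivative in the first variable satisfies
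\[
\partial_1^q\rho=\vartheta\rho\qquad\text{with}\qquad\int\vartheta^2\rho<\infty.
\]
Non degenerate Gaussian laws are regular of every order. Throughout, $c$ and $C$ are positive constants which may change from line to line.

\section{Weighted extrapolation estimation}

Consider finitely many observations in $\R^d$ of the form
\begin{equation}\label{scheme}
U_k=\alpha_k+z_k\beta_k.
\end{equation}
The real numbers $z_k$ are known, and $(\alpha_k)$ and $(\beta_k)$ are independent i.i.d.\ sequences. The aim is to estimate the density $\varphi$ of $\alpha_k$. Let $\varphi^z$ denote the density of $\alpha_1+z\beta_1$.

Given $\calF_{n-1}$, the mothers $k\in\G_{n-1}$ with $X_k\ne0$ provide two such schemes with $d=2$:
\begin{align}
U_k&=\chi_k/X_k=\xi_k+e_k/X_k,& z_k&=1/X_k,\label{schemef}\\
U_k&=\chi_k=e_k+X_k\xi_k,& z_k&=X_k.\label{schemeg}
\end{align}
Inheritance is therefore read on large mothers, and the environment on small ones.

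Fix an integer $\ell\ge1$. An \emph{$h$-ladder} is a tuple $(k_1,\dots,k_\ell)$ such that
\[
0<|z_{k_1}|\le h\qquad\text{and}\qquad0<|z_{k_{j+1}}|\le|z_{k_j}|/2\quad(1\le j<\ell).
\]
Its members receive the weights $w_{k_j}=\prod_{i\ne j}(1-z_{k_j}/z_{k_i})^{-1}$. These are the values at zero of the Lagrange basis polynomials. Hence, summing over the ladder,
\begin{equation}\label{reproduce}
\sum_kw_k=1,\qquad\sum_kw_kz_k^i=0\quad(1\le i\le\ell-1).
\end{equation}
The geometric spacing keeps the weights bounded:
\begin{equation}\label{nine}
\sum_k|w_k|\le\prod_{i\ge1}(1-2^{-i})^{-1}\sum_{j\ge0}\prod_{i=1}^j(2^i-1)^{-1}\le9.
\end{equation}

Let $M(h)$ be the largest number of pairwise disjoint $h$-ladders. It is nondecreasing in $h$. Choose such a family by a fixed rule which uses only the $z_k$. Let $K_h(y)=\prod_{i\le d}\sin(y_i/h)/(\pi y_i)$. Its Fourier transform is the indicator of $[-1/h,1/h]^d$, and $\|K_h\|^2=(\pi h)^{-d}$. For $d=2$, put
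\[
\wh\varphi_h=\frac1{M(h)}\sum_kw_kK_h(\cdot-U_k),\qquad\sigma(h)=\frac4{h\sqrt{M(h)}},
\]
where the sum runs over all members of the chosen ladders.

Let $\calH$ be the finite set of $h\in\{1,1/2,1/4,\dots\}$ such that $M(h)\ge h^{-2}$. Let $\wh h$ be the largest $h\in\calH$ such that
\begin{equation}\label{lepski}
\|\wh\varphi_h-\wh\varphi_{h'}\|\le4\sigma(h')\qquad\text{for all }h'\in\calH\text{ with }h'\le h.
\end{equation}
We set $\wh\varphi=\wh\varphi_{\wh h}$, or $\wh\varphi=0$ if $\calH$ is empty. Applied to \eqref{schemef} and \eqref{schemeg}, this defines our estimators $\wh f_n$ and $\wh g_n$. Their only tuning parameter is $\ell$.

\section{A branching random walk approach}

In this section we assume (H.1) and (H.2), and expectations are taken under $f_0$. Put $p=2s+2$. To estimate $f$ with bandwidth $1/u$, one needs about $u^p$ mothers with $|X_k|\ge u$. Among large cells, $\log|X_k|$ evolves nearly as a branching random walk with steps $\log|a_k|$ and $\log|b_k|$. This leads us to define
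\[
S_j=\sum_{i\le j}\log|A_i|,\qquad\Lambda(\lambda)=\log\E|A_1|^\lambda,\qquad m(\lambda)=2e^{\Lambda(\lambda)}.
\]
The Cauchy--Schwarz inequality gives $\PP(|a_1|\le t)\le\PP(|b_1|>t^{-1/2})+2t^{1/4}\|f_0\|$, and likewise for $b_1$. So $\Lambda$ is finite, smooth and strictly convex on $(-1/4,\infty)$. Let
\[
\kappa=\sup\{\lambda\ge0:m(\lambda)\le2\},\qquad v=\Lambda'(\kappa),\qquad\gamma=\inf_{\lambda\ge0}\frac{\log\max(2,m(\lambda))}{p+\lambda}.
\]
By (H.2), $\kappa$ is finite. It is positive exactly in the stable case $\E\log|A_1|<0$. The assumption $\E a_1^2<1$, $\E b_1^2<1$ of \cite{Bl} implies $\kappa>2$. We distinguish three regimes.
\begin{itemize}
\item[(I)] The \emph{oracle regime}: $\kappa=0$ and $pv\ge\log2$.
\item[(II)] The \emph{Kesten regime}: $\kappa>0$ and $(p+\kappa)v\ge\log2$.
\item[(III)] The \emph{branching regime}: $(p+\kappa)v<\log2$.
\end{itemize}

For $\lambda\ge0$, let $\Q$ be the law under which the $(A_j,B_j)$ are i.i.d.\ with density $|A_j|^\lambda e^{-\Lambda(\lambda)}$ with respect to their original law. If an event $\Gamma$ depends on the first $j$ steps, then
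\begin{equation}\label{tilt}
2^j\,\PP(\Gamma)=m(\lambda)^j\,\E_\Q\bigl[e^{-\lambda S_j};\Gamma\bigr].
\end{equation}
Under $\Q$, the steps of $(S_j)$ have mean $\Lambda'(\lambda)$, a density, and some exponential moments. Stone's local limit theorem \cite{Sto} then gives
\begin{align}
\Q(S_j\in[y,y+1])&\le C(j+1)^{-1/2}&&\text{for all }j\ge0,\ y\in\R,\label{lltup}\\
\Q(S_j\in[y,y+1])&\ge c_D\,j^{-1/2}&&\text{for large }j,\ |y-j\Lambda'(\lambda)|\le D\sqrt j,\label{lltlow}
\end{align}
where $D>0$ is arbitrary.

We shall also use the Kesten--Goldie theorem \cite[Theorem 4.1]{Gol}. Let $(A_j,B_j)$ be any i.i.d.\ pairs such that $A_1$ has a density and, for some $\kappa>0$, $\E|A_1|^\kappa=1$, $\E|A_1|^\kappa\log^+|A_1|<\infty$ and $\E|B_1|^\kappa<\infty$. Then $Y_\infty=\sum_{j\ge1}A_1\cdots A_{j-1}B_j$ converges, and
\begin{equation}\label{KG}
\lim_{t\to\infty}t^\kappa\,\PP(|Y_\infty|>t)\ \text{ exists and is finite.}
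\end{equation}
The limit is positive unless $A_1y+B_1=y$ a.s.\ for some constant $y$.

\section{Main results}

\begin{Lem}\label{minimizer}
Under (H.1) and (H.2), the infimum defining $\gamma$ is attained at a unique point $\lambda_*$, and $\log m(\lambda_*)=(p+\lambda_*)\gamma>0$. In regimes (I) and (II), $\lambda_*=\kappa$ and $\gamma\le\Lambda'(\kappa)$. In regime (III), $\lambda_*>\kappa$ and $\gamma=\Lambda'(\lambda_*)<\log2/(p+\kappa)$.
\end{Lem}

Put $\iota=0$ in regimes (I) and (II), and $\iota=1/2$ in regime (III). The critical level $u_n$ is defined by
\begin{equation}\label{un}
u_n^{p+\lambda_*}=m(\lambda_*)^n\,n^{-\iota}.
\end{equation}
In terms of the number of cells $N=|\T_n|$, the rate will be
\[
u_n^{-2s}\asymp
\begin{cases}
N^{-2s/(2s+2)}&\text{in regime (I),}\\[2pt]
N^{-2s/(2s+2+\kappa)}&\text{in regime (II),}\\[2pt]
N^{-2s\gamma/\log2}\,(\log N)^{s/(2s+2+\lambda_*)}&\text{in regime (III).}
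\end{cases}
\]
The upper bound rests on two propositions, one statistical and one probabilistic.

\begin{Prop}\label{design}
Consider \eqref{scheme} with $d=2$, $s\le\ell$, $\|\varphi\|_s\le L$ and $\E|\beta_1|^s\le L$. Then $\E\|\wh\varphi-\varphi\|^2\le C$. If moreover $M(h_0)\ge h_0^{-p}$ for some $h_0\in(0,1]$, then
\[
\E\|\wh\varphi-\varphi\|^2\le Ch_0^{2s}\qquad\text{and}\qquad\PP\bigl(\|\wh\varphi-\varphi\|>Ch_0^s\bigr)\le Ce^{-c/h_0}.
\]
The constants depend only on $s$ and $L$.
\end{Prop}

\begin{Prop}\label{count}
Under (H.1) and (H.2), there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $x\in\R$, $f\in\calV_n$ and $G\in\calG$,
\[
\PP\Bigl(\#\{k\in\G_n:|X_k|\ge u_n\}\ge c\,u_n^p\Bigr)\ge c.
\]
\end{Prop}

The next two theorems form our main result.

\begin{Theo}\label{upper}
Assume (H.1), (H.2) and $s\le\ell$. There is a constant $C$ such that, for all large $n$,
\[
\sup_{x\in\R}\ \sup_{f\in\calV_n}\ \sup_{G\in\calG}\ \E\|\wh f_n-f\|^2\le C\,u_n^{-2s}.
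\]
Moreover, if $f=f_0$ and $G\in\calG$, then $\|\wh f_n-f_0\|^2=O(u_n^{-2s}\log n)$ almost surely.
\end{Theo}

\begin{Theo}\label{lower}
Assume (H.1), and fix $x$ and $G$. Below, the infimum is over all estimators based on $\T_n$, which may use $f_0$ and $G$.

\noindent\textup{(a)} If (H.2) holds and $G$ is regular of some order $q>\lambda_*/2$, then there is $c>0$ such that, for all large $n$,
\[
\inf_{\wt f}\sup_{f\in\calV_n}\PP\bigl(\|\wt f-f\|^2\ge c\,u_n^{-2s}\bigr)\ge\frac18.
\]
\textup{(b)} If (H.2) fails and $G$ is regular of every order, then for every $\epsilon>0$ the same holds with $|\T_n|^{-\epsilon}$ in place of $u_n^{-2s}$.
\end{Theo}

\begin{Rem}
Under (H.1) and (H.2), the minimax risk over $\calV_n\times\calG$ is therefore of exact order $u_n^{-2s}$ whenever $\calG$ contains a non degenerate Gaussian law. Knowing that law would not improve the rate. For Gaussian noise and under (H.1), a polynomial rate is possible if and only if (H.2) holds. We do not determine the exact subpolynomial rate in case (b), and we claim no lower bound for a fixed noise law which is not regular.
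\end{Rem}

For a stable process, the environment can also be recovered. Here the exponent does not depend on $f$.

\begin{Theo}\label{env}
Fix $x$ and a density $f$ with moments of all orders such that $\E\log|A_1|<0$. Let $g_0$ be a continuous positive density on $\R^2$ which decreases faster than any power, with $\|g_0\|_s<L$. Assume that the density $g$ of the noise belongs to
\[
\calW=\{g\text{ density}:\ \|g\|_s\le L,\ g_0/2\le g\le2g_0\}.
\]
If $s\le\ell$, then
\[
\sup_{g\in\calW}\E\|\wh g_n-g\|^2\le C\,|\T_n|^{-2s/(2s+3)}.
\]
If $f$ is regular of order $1$, then there is $c>0$ such that, for all large $n$,
\[
\inf_{\wt g}\sup_{g\in\calW}\PP\bigl(\|\wt g-g\|^2\ge c\,|\T_n|^{-2s/(2s+3)}\bigr)\ge\frac18.
\]
\end{Theo}

Finally, we treat the classical RCAR model. We observe $Y_0,\dots,Y_N$ given by \eqref{lineage}, where now $A_j$ has a density $f$ on $\R$, and $B_j$ is independent of $A_j$ with law $G$. Let $\calV'_N$ be the set of densities on $\R$ with $\|f\|_s\le L$ and $|f-f_0|\le f_0/\log N$.

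\begin{Theo}\label{line}
Let $f_0$ be a density on $\R$ which satisfies (H.1), (H.2) and $\E\log|A_1|<0$, and let $\kappa>0$ solve $\E|A_1|^\kappa=1$ under $f_0$. Fix $x$ and a law $G$ which is not a point mass and has a moment of order $\max(s,\kappa)$. Put $r_N=N^{-2s/(2s+1+\kappa)}$. There is an estimator $\check f_N$, which depends only on $s$ and the data, such that
\[
\lim_{t\to\infty}\limsup_{N\to\infty}\sup_{f\in\calV'_N}\PP\bigl(\|\check f_N-f\|^2>t\,r_N\bigr)=0.
\]
If $G$ is regular of some order $q>\kappa/2$, then there is $c>0$ such that, for all large $N$,
\[
\inf_{\wt f}\sup_{f\in\calV'_N}\PP\bigl(\|\wt f-f\|^2\ge c\,r_N\bigr)\ge\frac18.
\]
\end{Theo}

A stable lineage thus always has the Kesten rate, and regime (III) is specific to the tree. A cell needs about $(\log u)/v$ generations to reach level $u$ in the way that produces the stationary tail. A tree with $N$ cells has only $\log_2N$ generations, and in regime (III) this is not enough.

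\section{Proof of Lemma \ref{minimizer}}

The function to be minimized decreases on $[0,\kappa]$. On $[\kappa,\infty)$ it equals $\log m(\lambda)/(p+\lambda)$, whose derivative has the sign of
\[
D(\lambda)=(p+\lambda)\Lambda'(\lambda)-\log m(\lambda).
\]
We have $D'(\lambda)=(p+\lambda)\Lambda''(\lambda)>0$ and $D(\kappa)=(p+\kappa)v-\log2$. This settles regimes (I) and (II).

In regime (III), it suffices to show that $D$ eventually becomes positive. By convexity, $D(\lambda)\ge(p+\lambda')\Lambda'(\lambda)-\log m(\lambda')$ for every $\lambda'\ge0$. As $\lambda\to\infty$, $\Lambda'(\lambda)$ tends to $\log\bar a$, where $\bar a>1$ is the essential supremum of $|A_1|$. If $\bar a=\infty$, take $\lambda'=0$. Otherwise
\[
\lim_{\lambda\to\infty}D(\lambda)\ge p\log\bar a-\log\bigl(2\,\E(|A_1|/\bar a)^{\lambda'}\bigr).
\]
The right-hand side tends to infinity with $\lambda'$, since $|A_1|$ has no atom. \qed

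\section{Proof of Proposition \ref{design}}

\begin{Lem}\label{bias}
Let $d\ge1$, $s\le\ell$ and $\|\varphi\|_s\le L$. If the weights $w_k$ satisfy \eqref{reproduce} and all $|z_k|\le h$, then
\[
\Bigl\|\sum_kw_k\,K_h*\varphi^{z_k}-\varphi\Bigr\|\le\Bigl(1+2\,\E|\beta_1|^s\sum_k|w_k|\Bigr)Lh^s.
\]
\end{Lem}

\begin{proof}
The Taylor polynomial of $e^{iy}$ of degree $\lceil s\rceil-1\le\ell-1$ has remainder at most $2|y|^s$. By \eqref{reproduce},
\[
\Bigl|\sum_kw_k\,\E e^{iz_kt\cdot\beta_1}-1\Bigr|\le2h^s|t|^s\,\E|\beta_1|^s\sum_k|w_k|.
\]
On $[-1/h,1/h]^d$, the Fourier transform of the function to be bounded is $\varphi^*(t)$ times the expression inside the absolute value. Elsewhere it equals $-\varphi^*(t)$, and there $1\le h^s|t|^s$. Plancherel's identity concludes.
\end{proof}

By \eqref{nine} and Lemma \ref{bias}, we have $\|\E\wh\varphi_h-\varphi\|\le C_0h^s$ with $C_0=(1+18L)L$.

\medskip\noindent\textbf{The stochastic term.}
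Fix $h\in\calH$ and write $M=M(h)$. Then $M\wh\varphi_h=\zeta_1+\dots+\zeta_M$, where the $\zeta_i$ are the contributions of the ladders. They are independent, and $\|\zeta_i\|\le9/(\pi h)\le3/h$. Put $Z=\|\sum_i(\zeta_i-\E\zeta_i)\|$. Expanding the powers of the norm gives
\begin{equation}\label{moments}
\E Z\le3\sqrt M/h,\qquad\E Z^4\le3M^2(6/h)^4.
\end{equation}
If $\|\psi\|\le1$, then $\|K_h*\psi\|\le1$ and $\|K_h*\psi\|_\infty\le1/(\pi h)$. Since $\|\varphi^z\|\le L$,
\[
\mathrm{Var}\langle\psi,\zeta_i\rangle\le81\sup_z\int(K_h*\psi)^2\varphi^z\le27L/h.
\]

We use the inequality of Klein and Rio \cite[Theorem 1.1]{KR}. Let $Z$ be a countable supremum of sums of independent centered variables bounded by $b$, each sum having variance at most $V$. Then
\[
\PP(Z\ge\E Z+y)\le\exp\Bigl(-\frac{y^2}{2V+4b\,\E Z+3by}\Bigr).
\]
Take $b=6/h$, $V=27LM/h$ and $y=\sqrt M/h$. As $\sqrt M\ge1/h$, the denominator is at most $(54L+90)M/h$. Hence
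\begin{equation}\label{dev}
\PP\bigl(\|\wh\varphi_h-\E\wh\varphi_h\|>\sigma(h)\bigr)\le e^{-c/h}.
\end{equation}

\medskip\noindent\textbf{A crude bound.}
If $\calH$ is empty, the error is at most $L$. Otherwise let $h'=\min\calH$. By \eqref{lepski}, $\|\wh\varphi-\wh\varphi_{h'}\|\le4\sigma(h')\le16$. The bias bound and \eqref{moments} then give, in all cases,
\begin{equation}\label{crude}
\E\|\wh\varphi-\varphi\|^4\le C.
\end{equation}

\medskip\noindent\textbf{The selection rule.}
Suppose that $M(h_0)\ge h_0^{-p}$, and let $h_1$ be the dyadic number in $[h_0,2h_0)$. Then $h_1\in\calH$ and $\sigma(h_1)\le4h_0^s$. Let $\Omega$ be the event that $\|\wh\varphi_h-\E\wh\varphi_h\|\le\sigma(h)$ for all $h\in\calH$ with $h\le h_1$. By \eqref{dev}, $\PP(\Omega^c)\le Ce^{-c/h_0}$. We now work on $\Omega$.

If $\wh h\ge h_1$, then \eqref{lepski} gives $\|\wh\varphi-\varphi\|\le5\sigma(h_1)+C_0h_1^s$.

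If $\wh h<h_1$, then $2\wh h$ belongs to $\calH$ and fails the test \eqref{lepski}. Since $\sigma$ is decreasing, there is $h'\le\wh h$ such that
\[
4\sigma(h')<\|\wh\varphi_{2\wh h}-\wh\varphi_{h'}\|\le2C_0h_1^s+2\sigma(h').
\]
Thus $\sigma(\wh h)\le\sigma(h')\le C_0h_1^s$, and $\|\wh\varphi-\varphi\|\le2C_0h_1^s$.

In both cases the error on $\Omega$ is at most $Ch_0^s$. The contribution of $\Omega^c$ to the risk is at most $Ce^{-c/h_0}$, by \eqref{crude} and the Cauchy--Schwarz inequality. \qed

\section{Proof of Proposition \ref{count}}

We first work under $f_0$. All constants are uniform in $x\in\R$ and $G\in\calG$. Write
\[
\lambda=\lambda_*,\qquad m=m(\lambda),\qquad\nu=\Lambda'(\lambda),\qquad y=\log u_n,
\]
and let $\Q$ be the law tilted by $\lambda$. By Lemma \ref{minimizer}, $\nu\ge\gamma>0$. Fix $\delta\in(0,\nu/2)$ with $\lambda\delta<p\nu$.

\medskip\noindent\textbf{Step 1: good segments.}
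Call a lineage segment of length $t$ \emph{good} if $S_t\in[y,y+1]$ and
\begin{equation}\label{tube}
|S_i-\nu i|\le R+\delta i,\qquad|B_i|\le e^{R+\delta i}\qquad(1\le i\le t).
\end{equation}
The constant $R$ will be chosen shortly. Under $\Q$ we still have $\E_\Q|B_i|^s\le L$, because the noise is independent of the coefficient once the daughter is chosen. By the Chernoff and Markov inequalities, \eqref{tube} fails at step $i$ with $\Q$-probability at most $Ce^{-c(R+i)}$. This failure is independent of $S_t-S_i$. Using \eqref{lltup} and $i(t-i+1)\ge t$, we get
\[
\Q\bigl(S_t\in[y,y+1],\ \eqref{tube}\text{ fails}\bigr)\le C\sum_{i=1}^t\frac{e^{-c(R+i)}}{\sqrt{t-i+1}}\le\frac{Ce^{-cR}}{\sqrt t}.
\]
Let $D=1+3\nu\sqrt{\nu/\gamma}$. In view of \eqref{lltlow}, we may fix $R$ so large that a segment is good with $\Q$-probability of exact order $t^{-1/2}$, whenever $t$ is large and $|y-\nu t|\le D\sqrt t$.

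Let $Z'_t$ be the number of good segments of length $t$ issued from a given cell. Its law does not depend on the trait of that cell. For $t$ as above, \eqref{tilt} gives
\begin{equation}\label{first}
\E Z'_t\asymp m^te^{-\lambda y}t^{-1/2}.
\end{equation}
Along a good segment,
\[
\sum_{i\le t}|B_i|e^{-S_i}\le e^{2R}\sum_{i\ge1}e^{-(\nu-2\delta)i}=:R'.
\]
Since $|Y_t|\ge e^{S_t}(|Y_0|-\sum_{i\le t}|B_i|e^{-S_i})$, a good segment which starts from $|Y_0|\ge R'+1$ ends with $|Y_t|\ge u_n$.

\medskip\noindent\textbf{Step 2: starting points.}
There are $r_0$ and $c>0$ such that
\begin{equation}\label{seed}
\PP(|Y_r|\ge R'+1)\ge c\qquad\text{for all }r\ge r_0\text{ and }x\in\R.
\end{equation}
Indeed, by (H.2) we can pick $a>1$ with $\PP(|A_1|\ge a)>0$, and then $r_0$ with $a^{r_0-1}\ge L(R'+1)$. Suppose that the first step goes to the even daughter. Then $Y_{r_0}=A_{r_0}\cdots A_2(\veps_2-W)$, where $(A_2,\dots,A_{r_0},W)$ is independent of $\veps_2$. By the definition of $\calG$, the probability in \eqref{seed} is at least $\PP(|A_1|\ge a)^{r_0-1}/(2L)$ when $r=r_0$. The Markov property extends this to $r>r_0$.

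\medskip\noindent\textbf{Step 3: the counted cells.}
Fix an integer $i_0$ with $(\nu-\delta)i_0>R+1$, and define a set $I$ of lengths as follows. In regime (III), $I=\{n-r_0\}$. In regimes (I) and (II), $I$ consists of the multiples of $i_0$ in
\[
\bigl[\gamma n/\nu-2\sqrt n,\ \gamma n/\nu-\sqrt n\bigr].
\]
For large $n$, every $t\in I$ satisfies $t\asymp n$, $n-t\ge r_0$ and $|y-\nu t|\le D\sqrt t$.

Let $Z_t$ count the cells of $\G_n$ whose last $t$ steps form a good segment and whose ancestor in $\G_{n-t}$ has modulus at least $R'+1$. No cell is counted for two lengths $t'<t$ in $I$. Otherwise the longer segment would satisfy $S_{t-t'}\le1$, while \eqref{tube} gives $S_{t-t'}\ge(\nu-\delta)i_0-R>1$. Therefore
\[
Z:=\sum_{t\in I}Z_t\le\#\{k\in\G_n:|X_k|\ge u_n\}.
\]
Put $\mu_t=2^{n-t}m^te^{-\lambda y}t^{-1/2}$. By \eqref{first} and \eqref{seed}, $\E Z_t\asymp\mu_t$. In regime (III), \eqref{un} gives $\mu_t\asymp u_n^p$. In the other regimes $m=2$, so that $\mu_t\asymp u_n^p/\sqrt n$, while $\#I\asymp\sqrt n$. In all cases
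\begin{equation}\label{mean}
\E Z\asymp\sum_{t\in I}\mu_t\asymp u_n^p,\qquad\min_{t\in I}\mu_t\to\infty.
\end{equation}

\medskip\noindent\textbf{Step 4: second moment.}
We first note that
\begin{equation}\label{room}
2^{n-t}m^i\ge e^{(p+\lambda)\nu i}\qquad(t\in I,\ 1\le i\le t).
\end{equation}
In regime (III), this holds because $m=e^{(p+\lambda)\nu}$. In the other regimes, $m=2=e^{(p+\lambda)\gamma}$ and $n-t+i\ge in/t\ge i\nu/\gamma$.

Fix a segment of length $t$, and condition on the pairs $(\xi_k,e_k)$ of the $t$ mothers along it. This determines whether the segment is good. Any other segment from the same origin leaves it at some step $i\le t$, through a sister cell. The value $S'$ of the walk at that sister is determined by the conditioning, and the subtree below her is independent of it. A good segment can pass through her only if $S'\le R+(\nu+\delta)i$. By \eqref{tilt} and \eqref{lltup}, the conditional mean number of good segments through her is thus at most
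\[
C\,\frac{m^{t-i}e^{-\lambda y}e^{\lambda(\nu+\delta)i}}{\sqrt{t-i+1}}
\le C\mu_t\sqrt i\;\frac{e^{\lambda(\nu+\delta)i}}{2^{n-t}m^i}
\le C\mu_t\sqrt i\,e^{-(p\nu-\lambda\delta)i},
\]
where we used \eqref{room}. These bounds are summable in $i$, so $\E(Z'_t)^2\le(1+C\mu_t)\,\E Z'_t$. As $Z_t$ is at most a sum of $2^{n-t}$ independent copies of $Z'_t$,
\[
\E Z_t^2\le(2^{n-t}\E Z'_t)^2+2^{n-t}\E(Z'_t)^2\le C\mu_t^2.
\]
Minkowski's inequality and \eqref{mean} give $\E Z^2\le Cu_n^{2p}$.

\medskip\noindent\textbf{Step 5: change of density.}
Both $\E Z$ and $\E Z^2$ are sums of probabilities of events which involve at most $2n$ of the vectors $\xi_k$. Replacing $f_0$ by $f\in\calV_n$ multiplies each of them by a factor between $(1-1/n)^{2n}$ and $(1+1/n)^{2n}$. So $\E Z\ge cu_n^p$ and $\E Z^2\le Cu_n^{2p}$ under $f$ as well. The Paley--Zygmund inequality completes the proof. \qed

\section{Proof of Theorem \ref{upper}}

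We first turn large cells into ladders for the scheme \eqref{schemef}.

\begin{Lem}\label{ladder}
There are $r_1$, $x_1$ and $c_1>0$ with the following property. If $|x|\ge x_1$, $G\in\calG$ and $f=f_0$, then with probability at least $1/2$ the generation $\G_{r_1}$ contains a $1/(c_1|x|)$-ladder.
\end{Lem}

\begin{proof}
Take $\ell$ distinct cells in some generation, and follow their even descendants down to generation $r_1$. For each of the $\ell$ cells reached, write $X_k=\Pi_kx+W_k$, where $\Pi_k\ne0$ is the product of the coefficients along its lineage. Below the initial generation, the $\log|\Pi_k|$ perform independent non degenerate random walks. By the central limit theorem, we can fix $r_1$ such that, with probability at least $5/6$, any two of the $|\Pi_k|$ differ by a factor of at least $3$.

Next choose $c_1$ and $C$, uniformly in $G\in\calG$, such that each of the events $\{\min|\Pi_k|\ge2c_1\}$ and $\{\max|W_k|\le C\}$ has probability at least $5/6$. On the intersection of the three events, $|X_k|/|\Pi_kx|\in[0.9,1.1]$ when $|x|$ is large enough. The $|X_k|$ then exceed $c_1|x|$ and differ by factors of at least $2$.
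\end{proof}

The event in Lemma \ref{ladder} involves a fixed number of the $\xi_k$. It therefore has probability at least $1/4$ under every $f\in\calV_n$ when $n$ is large. Apply Proposition \ref{count} to generation $n-r_1$, and then the lemma to the independent subtrees issued from its large cells. Note that $\calV_n\subset\calV_{n-r}$ and $u_{n-r}\ge e^{-\gamma r}u_n$ for $0\le r<n$. We obtain $c>0$ such that, for large $n$ and uniformly in $x$, $f\in\calV_n$ and $G\in\calG$,
\begin{equation}\label{ladders}
\PP\bigl(\G_n\text{ contains at least }cu_n^p\text{ disjoint }1/(cu_n)\text{-ladders}\bigr)\ge c.
\end{equation}

Now let $0\le r\le n/2$. Given $\calF_r$, the $2^r$ subtrees rooted in $\G_r$ are independent RCBAR processes. The bound \eqref{ladders} applies to each of them at depth $n-1-r$, whatever its initial value. Put $h_r=C_1e^{\gamma r}/u_n$, with $C_1$ a large constant. For large $n$, all $h_r$ are at most $1$, and the number of ladders in $\G_{n-1}$ satisfies
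\begin{equation}\label{amplify}
\PP\bigl(M(h_r)<h_r^{-p}\bigr)\le(1-c)^{2^r}.
\end{equation}

Apply Proposition \ref{design} given $\calF_{n-1}$, with $h_0=h_r$ for the first $r\le n/2$ such that $M(h_r)\ge h_r^{-p}$. If there is no such $r$, use its crude bound. This yields
\[
\E\|\wh f_n-f\|^2\le Ch_0^{2s}+C\sum_{1\le r\le n/2}h_r^{2s}(1-c)^{2^{r-1}}+C(1-c)^{2^{\lfloor n/2\rfloor}}\le Cu_n^{-2s},
\]
where the first term corresponds to $r=0$.

For the almost sure bound, take the smallest $r$ such that $(1-c)^{2^r}\le n^{-2}$. Then $2^r\le C\log n$. Since $2s\gamma\le2s(\log2)/p<\log2$, we have $h_r^{2s}\le Cu_n^{-2s}\log n$. By \eqref{amplify} and Proposition \ref{design}, the probabilities $\PP(\|\wh f_n-f_0\|>Ch_r^s)$ are summable in $n$. The Borel--Cantelli lemma concludes. \qed

\section{Proof of Theorem \ref{lower}}

The first lemma quantifies how little an observation with $|z|\gg h$ reveals about details of size $h$. We write $\KL$ for the Kullback--Leibler divergence. Two points of $\{0,1\}^J$ are \emph{neighbors} if they differ in exactly one coordinate.

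\begin{Lem}\label{cube}
Let $\varphi_0$ be a density on $\R^d$ which is bounded away from zero on an open cube, with $\|\varphi_0\|_s<L$. Let $\beta_1$ have a law which is regular of order $q$. For all small enough $\eta>0$ and $h>0$, there are densities $\varphi_\omega$, $\omega\in\{0,1\}^J$, with the following properties. The constants do not depend on $\eta$ or $h$.
\begin{itemize}
\item[(i)] $\|\varphi_\omega\|_s\le L$ and $|\varphi_\omega-\varphi_0|\le Ch^s\varphi_0$.
\item[(ii)] For all neighbors $\omega,\omega'$ and all $z\in\R$, with the minimum equal to $1$ when $z=0$,
\[
\KL(\varphi_\omega^z,\varphi_{\omega'}^z)\le C\eta^2h^{2s+d}\min(1,h/|z|)^{2q}.
\]
\item[(iii)] If probability measures $\PP_\omega$ satisfy $\KL(\PP_\omega,\PP_{\omega'})\le1/2$ for all neighbors, then every estimator $\wt\varphi$ satisfies
\[
\max_\omega\PP_\omega\bigl(\|\wt\varphi-\varphi_\omega\|^2\ge c\eta^2h^{2s}\bigr)\ge1/8.
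\]
\end{itemize}
\end{Lem}

\begin{proof}
Take a nonzero $\Psi\in C_c^\infty((0,1)^d)$. Place $J\asymp h^{-d}$ disjoint cubes $y_j+(0,h)^d$ inside the given cube, and put
\[
\Psi_j=\eta h^{s+q}\Psi\bigl((\cdot-y_j)/h\bigr),\qquad\varphi_\omega=\varphi_0+\sum_j\omega_j\,\partial_1^q\Psi_j.
\]
Each bump has integral zero and is bounded by $Ch^s$. The supports are disjoint, so $\|\varphi_\omega-\varphi_0\|_i\le C\eta h^{s-i}$ for $i=0$ and $i=\lceil s\rceil$. Interpolation gives $\|\varphi_\omega-\varphi_0\|_s\le C\eta$, and (i) follows.

Suppose that $\omega$ and $\omega'$ differ in coordinate $j$. On the $j$-th cube we have $\varphi_{\omega'}\ge c$. Adding an independent variable cannot increase the divergence, and $\KL\le\chi^2$. Hence
\[
\KL(\varphi_\omega^z,\varphi_{\omega'}^z)\le\int\frac{(\partial_1^q\Psi_j)^2}{\varphi_{\omega'}}\le C\eta^2h^{2s+d}.
\]
Now let $z\ne0$, and let $\rho$ be the density of $\beta_1$. Integrating by parts $q$ times,
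\[
\varphi_\omega^z(y)-\varphi_{\omega'}^z(y)=\pm z^{-q}\int\Psi_j(y-zb)\,\vartheta(b)\rho(b)\,db.
\]
By the Cauchy--Schwarz inequality, the square of this difference is at most
\[
z^{-2q}\,\varphi_{\omega'}^z(y)\int\frac{\Psi_j^2}{\varphi_{\omega'}}(y-zb)\,\vartheta(b)^2\rho(b)\,db.
\]
Divide by $\varphi_{\omega'}^z(y)$ and integrate in $y$. The $\chi^2$ divergence is then at most $Cz^{-2q}\|\Psi_j\|^2\le C\eta^2h^{2s+d}(h/z)^{2q}$. This proves (ii).

For (iii), let $\varphi_{\wt\omega}$ be a member of the family closest to $\wt\varphi$, and let $H$ be the Hamming distance between $\wt\omega$ and $\omega$. Then
\[
4\|\wt\varphi-\varphi_\omega\|^2\ge\|\varphi_{\wt\omega}-\varphi_\omega\|^2\ge c\eta^2h^{2s+d}H.
\]
By Pinsker's inequality, neighbors are at total variation distance at most $1/2$. Assouad's lemma \cite[Theorem 2.12]{Tsy} then gives $\max_\omega\E_\omega H\ge J/4$. Since $H\le J$, we get $\max_\omega\PP_\omega(H\ge J/8)\ge1/8$.
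\end{proof}

The second lemma is the converse of Proposition \ref{count}.

\begin{Lem}\label{tail}
Assume (H.1), (H.2) and $\E|e_1|^{2q}<\infty$, where $2q>\lambda_*$. Then, under $f_0$,
\[
\sum_{j<n}2^j\,\E\min(1,|Y_j|/u_n)^{2q}\le Cu_n^p.
\]
\end{Lem}

\begin{proof}
Write $\lambda=\lambda_*$. We claim that, for all $j\ge0$ and $t>0$,
\begin{equation}\label{tailbound}
\PP(|Y_j|>t)\le C\,e^{j\Lambda(\lambda)}\,t^{-\lambda}(j+1)^{-\iota}.
\end{equation}
This is trivial in regime (I). For the other regimes, put $B_0=x$, so that $|Y_j|\le\sum_{i=0}^j|B_i|e^{S_j-S_i}$.

In regime (II), $\lambda=\kappa$ and $\Lambda(\lambda)=0$. Markov's inequality handles the term $i=0$. After reversing the order of the steps, the sum of the other terms is dominated by $\sum_{i\ge1}|B_i|e^{S_{i-1}}$. We conclude by \eqref{KG}, applied to the pairs $(|A_i|,|B_i|)$.

In regime (III), $\lambda>0$ and $\Lambda(\lambda)>0$. Summing \eqref{tilt} and \eqref{lltup} over unit intervals gives $\PP(e^{S_j}>t)\le Ce^{j\Lambda(\lambda)}t^{-\lambda}(j+1)^{-1/2}$. Moreover, $B_i$ is independent of $S_j-S_i$, and $\sum_{i\ge0}1/(2(i+1)^2)<1$. Hence
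\begin{align*}
\PP(|Y_j|>t)&\le\sum_{i=0}^j\PP\Bigl(|B_i|e^{S_j-S_i}>\frac t{2(i+1)^2}\Bigr)\\
&\le Ct^{-\lambda}\sum_{i=0}^j\frac{(i+1)^{2\lambda}e^{(j-i)\Lambda(\lambda)}}{\sqrt{j-i+1}}.
\end{align*}
Since $(i+1)(j-i+1)\ge j+1$ and $\Lambda(\lambda)>0$, this proves \eqref{tailbound}.

Finally, because $2q>\lambda$,
\begin{align*}
2^j\,\E\min(1,|Y_j|/u_n)^{2q}&=2^j\int_0^12qt^{2q-1}\PP(|Y_j|>tu_n)\,dt\\
&\le Cm(\lambda)^j\,u_n^{-\lambda}(j+1)^{-\iota}.
\end{align*}
As $m(\lambda)\ge2$, the sum over $j<n$ is at most $Cm(\lambda)^nu_n^{-\lambda}n^{-\iota}$, which equals $Cu_n^p$ by \eqref{un}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower}.}
Apply Lemma \ref{cube} with $\varphi_0=f_0$ and $\beta_1=e_1$, and with $h$ exponentially small in $n$. By (i), the resulting densities $f_\omega$ belong to $\calV_n$ for large $n$. Let $\PP_\omega$ be the law of $(X_k,k\in\T_n)$ under $f_\omega$.

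A mother with $X_k=0$ contributes no divergence. For the other mothers, dividing $\chi_k$ by $X_k$ leaves the divergence unchanged. So the chain rule and (ii) give, for neighbors,
\begin{equation}\label{chain}
\KL(\PP_\omega,\PP_{\omega'})\le C\eta^2h^p\sum_{j<n}2^j\,\E_\omega\min(1,h|Y_j|)^{2q}.
\end{equation}
Each expectation on the right is at most $(1+1/n)^n\le3$ times its value under $f_0$.

In case (a), take $h=1/u_n$. By Lemma \ref{tail}, the right-hand side of \eqref{chain} is at most $C\eta^2$. Fixing $\eta$ small enough and applying (iii) proves the claim.

In case (b), $|A_i|\le1$ a.s. Thus $|Y_j|\le|x|+\sum_{i\le j}|B_i|$ and $\E|Y_j|^{2q}\le Cn^{2q}$ for $j<n$. Take $h=2^{-\epsilon n/(2s)}$ and $q>s/\epsilon$. The right-hand side of \eqref{chain} is then at most $C2^n(hn)^{2q}$, which tends to zero, and (iii) applies again. \qed

\section{Proof of Theorem \ref{env}}

\noindent\textbf{Upper bound.}
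All bounds below are uniform in $g\in\calW$. Choose $\theta\in(0,1]$ with $\varrho=\E|A_1|^\theta<1$. Then $\E|Y_j|^\theta\le\varrho^j|Y_0|^\theta+C$. So there is $R$ such that $\PP(|Y_j|>R)\le1/4$ whenever $j\ge n/2$ and $|Y_0|\le\varrho^{-n/(2\theta)}$.

Let $r=\lceil2\log_2n\rceil$. For each $\lambda\ge1$, Minkowski's inequality gives $\E|Y_r|^\lambda\le C_\lambda^r$. Taking $\lambda$ large, we get
\[
\PP\Bigl(\max_{k\in\G_r}|X_k|>\varrho^{-n/(2\theta)}\Bigr)\le(2C_\lambda)^r\varrho^{n\lambda/(2\theta)}=O(2^{-n}).
\]
Outside this event, consider the $2^r\ge n^2$ subtrees rooted in $\G_r$, which are independent given $\calF_r$. By Markov's inequality, each of them has, with probability at least $1/2$, at least half of its cells of generation $n-2$ in $[-R,R]$. Hoeffding's inequality then shows that, with probability $1-O(2^{-n})$, at least $2^{n-5}$ cells $k\in\G_{n-2}$ satisfy $|X_k|\le R$.

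Given $\calF_{n-2}$, the even daughters of these cells are independent. Their densities are bounded below on $[-1,1]$, since $g\ge g_0/2$ and $g_0$ is continuous and positive. Let $h=C_12^{-n/(p+1)}$. By the Chernoff bound, outside an event of probability $O(2^{-n})$, each of the intervals
\[
[4^{-j}h,\ 2\cdot4^{-j}h],\qquad1\le j\le\ell,
\]
contains at least $c2^nh$ of these daughters, with $c$ independent of $C_1$. One cell from each interval forms an $h$-ladder for \eqref{schemeg}. Hence $M(h)\ge c2^nh\ge h^{-p}$ if $C_1$ is large. Proposition \ref{design}, with $L$ enlarged to bound $\E|\xi_1|^s$, gives a risk of at most $Ch^{2s}+C2^{-n}$. This is the announced rate.

\medskip\noindent\textbf{Lower bound.}
Apply Lemma \ref{cube} with $\varphi_0=g_0$, $\beta_1=\xi_1$, $q=1$ and $h=2^{-n/(p+1)}$. The resulting densities belong to $\calW$ for large $n$, and their marginals are uniformly bounded. So $Y_j$ has a uniformly bounded density for $j\ge1$, and $\E_\omega\min(1,h/|Y_j|)^2\le Ch$. The chain rule gives, for neighbors,
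\[
\KL(\PP_\omega,\PP_{\omega'})\le C\eta^2h^p(1+2^nh)\le C\eta^2.
\]
We conclude by Lemma \ref{cube}(iii). \qed

\section{Proof of Theorem \ref{line}}

In this section $d=1$, $p=2s+1$ and $u=N^{1/(p+\kappa)}$. Thus $Nu^{-\kappa}=u^p$ and $r_N=u^{-2s}$. All bounds are uniform in $f\in\calV'_N$.

\medskip\noindent\textbf{Finite memory.}
Fix $\theta\in(0,1]$ with $\theta<\kappa$. There is $\varrho<1$ such that $\E|A_1|^\theta\le\varrho$ for all $f\in\calV'_N$ when $N$ is large. Let $\tau=\lceil C_2\log N\rceil$. For $t\ge\tau$, let $Y'_t$ be the value at time $t$ of the recursion restarted from zero at time $t-\tau$. If $C_2$ is large enough, then
\[
\E|Y_t-Y'_t|^\theta\le C\varrho^\tau\le N^{-2}.
\]
Let $F:\R\to[0,1]$ be $1$-Lipschitz. Then $\E|F(Y_t)-F(Y'_t)|\le N^{-2}$. The variable $Y'_t$ involves only $\tau$ coefficients, and $(1\pm1/\log N)^\tau\asymp1$. Hence $\E_fF(Y'_t)\asymp\E_{f_0}F(Y'_t)$. Moreover, $Y'_t$ is distributed as the sum of the first $\tau$ terms of the series $Y_\infty$. It follows that
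\begin{equation}\label{memory}
c\,\E_{f_0}F(Y_\infty)-CN^{-2}\le\E_fF(Y'_t)\le C\,\E_{f_0}F(Y_\infty)+CN^{-2}.
\end{equation}
The limit in \eqref{KG} is positive here, because $B_1$ is not constant and is independent of $A_1$.

\medskip\noindent\textbf{Lower bound.}
Take $F(y)=\min(1,|y|/u)^{2q}$. As $2q>\kappa$, \eqref{KG} and \eqref{memory} give
\[
\sum_{t<N}\E_fF(Y_t)\le\tau+CN(u^{-\kappa}+N^{-2})\le Cu^p.
\]
Apply Lemma \ref{cube} with $h=1/u$. As in \eqref{chain}, the divergence between neighbors is at most $C\eta^2$, and the lower bound follows from (iii).

\medskip\noindent\textbf{The estimator.}
Let $\ell=\lceil s\rceil$. For dyadic $h\le1$, put $M=\lceil h^{-p}\rceil$ and consider the windows
\[
I_j(h)=\{y:4^j/h\le|y|\le2\cdot4^j/h\},\qquad1\le j\le\ell.
\]
Let $\calT$ be the set of times $t<N$ at which $Y_t$ makes one of its first $M$ visits to a window. Call $h$ \emph{admissible} if every window is visited at least $M$ times before time $N$. For $t\in\calT$, put
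\[
z_t=1/Y_t,\qquad U_t=Y_{t+1}/Y_t,\qquad\Phi_t=\bigl(1,z_t/h,\dots,(z_t/h)^{\ell-1}\bigr)^\top,
\]
and let $\Sigma=\sum_{t\in\calT}\Phi_t\Phi_t^\top$.

If $h$ is admissible, then $\calT$ splits into $M$ groups with one time in each window. Each group gives a Vandermonde matrix whose nodes $z_t/h$ lie in fixed disjoint compact sets. The smallest eigenvalue of $\Sigma$ is therefore at least $cM$. Let $w_t$ be the first coordinate of $\Sigma^{-1}\Phi_t$. These least squares weights satisfy \eqref{reproduce}, and $\sum_t|w_t|\le C$. Define
\[
\check f_h=\sum_{t\in\calT}w_tK_h(\cdot-U_t).
\]
We let $\check f_N=\check f_h$ for the smallest admissible $h$, and $\check f_N=0$ if there is none.

\medskip\noindent\textbf{Upper bound.}
By Lemma \ref{bias}, the function $\sum_tw_tK_h*f^{z_t}$ is within $Ch^s$ of $f$. Its difference with $\check f_h$ is the first coordinate of
\[
\Sigma^{-1}\sum_{t<N}\mathbf 1_{\{t\in\calT\}}\,\Phi_t\bigl(K_h(\cdot-U_t)-K_h*f^{z_t}\bigr).
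\]
The event $\{t\in\calT\}$ is determined by $Y_0,\dots,Y_t$, and given these variables $U_t$ has density $f^{z_t}$. So the last sum is a martingale in $L^2(\R)^\ell$, with second moment at most $CM/h$. Consequently,
\[
\E\bigl[\|\check f_h-f\|^2;\ h\text{ admissible}\bigr]\le C\bigl(h^{2s}+(Mh)^{-1}\bigr)\le Ch^{2s}.
\]
Let $h_0$ be the dyadic number in $[C_1/u,2C_1/u)$. Summing over dyadic $h\le h_0$, we obtain
\[
\E\bigl[\|\check f_N-f\|^2;\ h_0\text{ admissible}\bigr]\le Ch_0^{2s}.
\]

It remains to choose $C_1$ so that $h_0$ is admissible with probability tending to one. Fix $j\le\ell$. For large $N$, there is a $1$-Lipschitz function $F:\R\to[0,1]$ which vanishes outside $I_j(h_0)$ and equals one on the middle third of each of its two intervals. Put $V=\sum_{\tau\le t<N}F(Y'_t)$. By \eqref{KG} and \eqref{memory}, for large $N$,
\[
\E V\ge cNh_0^\kappa\ge cC_1^{p+\kappa}h_0^{-p},
\]
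where $c$ does not depend on $C_1$. Choose $C_1$ so that $\E V\ge4\lceil h_0^{-p}\rceil$. Terms of $V$ whose indices differ by at least $\tau$ are independent, so $\mathrm{Var}\,V\le2\tau\,\E V$. Chebyshev's inequality gives $\PP(V<\E V/2)\le8\tau/\E V\to0$. Finally, $V$ differs from $\sum_{\tau\le t<N}F(Y_t)$ by at most $1/N$ in mean. Hence the window is visited at least $\lceil h_0^{-p}\rceil$ times with probability tending to one. \qed

\section{An explicit example}

Let $(\log a_1,\log b_1)$ be a non degenerate Gaussian vector whose coordinates have common mean $\mu$ and common variance $\sigma^2$. For every $s$, hypotheses (H.1) and (H.2) hold with $L$ large enough. We have
\[
\Lambda(\lambda)=\mu\lambda+\sigma^2\lambda^2/2,\qquad\kappa=2\max(-\mu,0)/\sigma^2,\qquad v=|\mu|.
\]
Recall that $p=2s+2$. The oracle regime is $\mu\ge(\log2)/p$. The Kesten regime is $\mu<0$ with $(p+\kappa)|\mu|\ge\log2$. Between them lies the branching regime, an interval of values of $\mu$ around the stability boundary $\mu=0$. On that interval,
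\[
\gamma=\mu-p\sigma^2+\sigma\sqrt{p^2\sigma^2-2p\mu+2\log2},\qquad\lambda_*=\frac{\gamma-\mu}{\sigma^2}.
\]
The branching regime meets the setting of \cite{Bl}. For example, $\mu=-0.05$, $\sigma^2=0.04$ and $s=2$ give $\E a_1^2=\E b_1^2<1$ and $(p+\kappa)v=0.425<\log2$.

\begin{thebibliography}{99}

\bibitem{ASS} K.~B. Athreya, K. Saha and R. Srivastava. AR(1) sequence with random coefficients: regenerative properties and its application. arXiv:1709.03753.

\bibitem{BeH} R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.} 20 (1992), 1970--1984.

\bibitem{BB} B. Bercu and V. Blandin. A Rademacher--Menchov approach for random coefficient bifurcating autoregressive processes. arXiv:1210.5835.

\bibitem{Big} J.~D. Biggins. Growth rates in the branching random walk. \emph{Z. Wahrsch. Verw. Gebiete} 48 (1979), 17--34.

\bibitem{BHO} S.~V. Bitseki Penda, M. Hoffmann and A. Olivier. Adaptive estimation for bifurcating Markov chains. \emph{Bernoulli} 23 (2017), 3598--3637.

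\bibitem{BO} S.~V. Bitseki Penda and A. Olivier. Autoregressive functions estimation in nonlinear bifurcating autoregressive models. arXiv:1506.01842.

\bibitem{Bl} V. Blandin. Asymptotic results for random coefficient bifurcating autoregressive processes. arXiv:1204.2926.

\bibitem{BH} Q.~M. Bui and R.~M. Huggins. Inference for the random coefficients bifurcating autoregressive model for cell lineage studies. \emph{J. Statist. Plann. Inference} 81 (1999), 253--262.

\bibitem{BCDZ} D. Buraczewski, J.~F. Collamore, E. Damek and J. Zienkiewicz. Large deviation estimates for exceedance times of perpetuity sequences and their dual processes. \emph{Ann. Probab.} 44 (2016), 3688--3739.

\bibitem{CH} R.~J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83 (1988), 1184--1186.

\bibitem{CoS} J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89 (1994), 1314--1328.

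\bibitem{CS} R. Cowan and R.~G. Staudte. The bifurcating autoregression model in cell lineage studies. \emph{Biometrics} 42 (1986), 769--783.

\bibitem{DM} A. Delaigle and A. Meister. Density estimation with heteroscedastic error. \emph{Bernoulli} 14 (2008), 562--579.

\bibitem{SGM} B. de Saporta, A. G\'egout-Petit and L. Marsalle. Random coefficients bifurcating autoregressive processes. arXiv:1205.3658.

\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19 (1991), 1257--1272.

\bibitem{GG} C. Gaillac and E. Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. arXiv:1905.06584.

\bibitem{Gol} C.~M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1 (1991), 126--166.

\bibitem{Guy} J. Guyon. Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging. \emph{Ann. Appl. Probab.} 17 (2007), 1538--1569.

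\bibitem{HM} H. Holzmann and A. Meister. Rate-optimal nonparametric estimation for random coefficient regression models. \emph{Bernoulli} 26 (2020), 2790--2814.

\bibitem{Kes} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131 (1973), 207--248.

\bibitem{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33 (2005), 1060--1077.

\bibitem{Lep} O.~V. Lepski. Asymptotically minimax adaptive estimation. I. Upper bounds. Optimally adaptive estimates. \emph{Theory Probab. Appl.} 36 (1991), 682--697.

\bibitem{NQ} D.~F. Nicholls and B.~G. Quinn. \emph{Random Coefficient Autoregressive Models: An Introduction}. Lecture Notes in Statistics 11, Springer, 1982.

\bibitem{Sto} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36 (1965), 546--551.

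\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
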